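# THE POSSIBLE HYPER-ORDERS OF SOLUTIONS TO LINEAR DIFFERENTIAL EQUATIONS WITH A DOMINANT ENTIRE COEFFICIENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $B\not\equiv0$ be a polynomial. We determine all triples $(\mu(A),\sigma(A),\sigma_2(f))$, where $A$ is a transcendental entire function of finite order and $f$ is a transcendental solution of $f''+Af'+Bf=0$ or of $f'+Af=B$. For $\sigma(A)<1/2$ the hyper-order of $f$ is known to equal $\sigma(A)$. We show that for $\mu(A)=\sigma(A)=1/2$ it can be any number in $[0,1/2]$, and that $f$, although of infinite order, can grow as slowly as this allows. For $\mu(A)<1/2\le\sigma(A)$ the possible hyper-orders fill $[1/2,\sigma(A)]$. The same classification holds for the hyper convergence exponent of zeros of a product of two independent solutions of $w''+Qw=0$, with $Q$ transcendental entire of finite order.

**Keywords:** entire functions, differential equations, hyper-order, lower order, quasiconformal mappings.

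**2010 MSC:** 34M10, 30D35, 30C62.

## 1. INTRODUCTION

We use the usual notation of Nevanlinna theory [14]. The order and lower order of $f$ are $\sigma(f)$ and $\mu(f)$. The convergence exponents of its zeros and poles are $\lambda(f)$ and $\lambda(1/f)$.

**Definition 1.1.** The hyper-order and the hyper convergence exponent of zeros of a meromorphic function $f$ are
$$\sigma_2(f)=\limsup_{r\to\infty}\frac{\log^+\log^+T(r,f)}{\log r},\qquad \lambda_2(f)=\limsup_{r\to\infty}\frac{\log^+\log^+N(r,1/f)}{\log r}.$$
For entire $f$, one may replace $T(r,f)$ by $\log M(r,f)$.

The basic result on the equation
$$f''+A(z)f'+B(z)f=0\tag{1.1}$$
with a slowly growing dominant coefficient $A$ is due to Gundersen for $\sigma(A)<1/2$, and to Hellerstein, Miles and Rossi for $\sigma(A)=1/2$.

**Theorem A** [10, 11]. *Let $A$ and $B\not\equiv0$ be entire with $\sigma(B)<\sigma(A)\le1/2$. Then every nontrivial solution of (1.1) has infinite order.*

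An extension to nonhomogeneous equations of any order is given in [12]. It covers in particular the transcendental solutions of
$$f'+A(z)f=B(z).\tag{1.2}$$
Kwon measured the growth in Theorem A more precisely, but only below $1/2$.

**Theorem B** [13]. *Let $A$ and $B\not\equiv0$ be entire with $\sigma(B)<\sigma(A)<1/2$. Then every nontrivial solution of (1.1) satisfies $\sigma_2(f)\ge\sigma(A)$.*

The reverse inequality is standard. Continuing work of Wang and Liu [17], Ferraoun and Belaïdi replaced the order by the lower order for the equation
$$A_kf^{(k)}+\cdots+A_1f'+A_0f=F,\qquad A_k\not\equiv0.\tag{1.3}$$
Here the coefficients and $F$ are entire of finite order. For a fixed $s\in\{0,\dots,k\}$ put $\alpha=\max\{\sigma(A_j)\ (j\ne s),\ \sigma(F)\}$.

**Theorem C** [9]. *If $\alpha<\mu(A_s)<1/2$, then every transcendental meromorphic solution of (1.3) with $\lambda(1/f)<\mu(f)$ satisfies $\mu(A_s)\le\sigma_2(f)\le\sigma(A_s)$.*

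These results raise two questions. Which numbers between $\mu(A_s)$ and $\sigma(A_s)$ actually occur as hyper-orders? And do Theorems B and C survive at $1/2$, as Theorem A does? We answer both. The necessary conditions follow easily from known methods.

**Theorem 1.1.** *Let $f$ be a transcendental solution of (1.3) which is entire, or meromorphic with $\lambda(1/f)<\mu(f)$.*

*(i) If $\alpha\le\sigma(A_s)$, then $\sigma_2(f)\le\sigma(A_s)$.*

*(ii) If $\mu(A_s)<1/2$ and $\alpha<\min\{\sigma(A_s),1/2\}$, then $\sigma_2(f)\ge\min\{\sigma(A_s),1/2\}$.*

Our main result says that there are no other restrictions, already for equations of order one or two.

**Theorem 1.2.** *Let $B\not\equiv0$ be a polynomial, $0\le\mu\le\sigma<\infty$ and $\beta\ge0$. The following are equivalent.*

*(i) $\beta\le\sigma$, and if $\mu<1/2$, also $\beta\ge\min\{\sigma,1/2\}$.*

*(ii) There is a transcendental entire $A$ with $\mu(A)=\mu$ and $\sigma(A)=\sigma$ such that (1.1) has a transcendental solution with $\sigma_2(f)=\beta$.*

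*(iii) The same holds with (1.2) in place of (1.1).*

*In (ii) and (iii) the solution can be chosen of infinite lower order.*

The possible hyper-orders are therefore as follows.

| Growth of $A$ | Possible values of $\sigma_2(f)$ |
|---|---|
| $\sigma<1/2$ | $\{\sigma\}$ |
| $\mu<1/2\le\sigma$ | $[1/2,\sigma]$ |
| $\mu\ge1/2$ | $[0,\sigma]$ |

Thus Theorems B and C fail at $1/2$. In fact the conclusion of Theorem A cannot be strengthened there by any rate of growth.

**Theorem 1.3.** *Let $B\not\equiv0$ be a polynomial and let $\omega(r)\to\infty$. For each of (1.1) and (1.2) there are an entire $A$ with $\mu(A)=\sigma(A)=1/2$ and a solution $f$ of infinite order such that*
$$\log\log M(r,f)\le\omega(r)\log r\quad\text{for all large }r.$$

**Remark 1.1.** If $f$ solves (1.1), then $f+1$ solves $f''+Af'+Bf=B$. So we also obtain second order examples of (1.3) with $A_0A_kF\not\equiv0$, the setting of [9].

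Next let $w_1,w_2$ be linearly independent solutions of $w''+Qw=0$, with $Q$ transcendental entire. Bank and Laine [3], Rossi [15] and Shen [16] proved that $\lambda(w_1w_2)=\infty$ when $\sigma(Q)\le1/2$. Bergweiler and Eremenko [5] gave examples with $\lambda(w_1w_2)<\infty$ for every order greater than $1/2$.

**Corollary 1.1.** *For transcendental entire $Q$ of finite order, the possible triples $(\mu(Q),\sigma(Q),\lambda_2(w_1w_2))$ are exactly the triples $(\mu,\sigma,\beta)$ in Theorem 1.2(i). Moreover, given $\omega(r)\to\infty$, there is an example with $\mu(Q)=\sigma(Q)=1/2$ and $\log N(r,1/(w_1w_2))\le\omega(r)\log r$ for large $r$.*

We construct a primitive $H$ of $A$ from its Riemann surface, which has one base sheet and infinitely many further sheets. On each sheet the equation has a bounded solution. A fixed point argument moves the branch points so that the bounded solutions on all the further sheets come from a single solution. That solution can then be large only in one half-plane of the base sheet.

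The use of quasiconformal maps in this subject is due to Bergweiler and Eremenko [5], who glue explicit locally univalent functions. So is the picture of a wide region where the coefficient is large, next to a channel where the solution is large.

## 2. PRELIMINARY LEMMAS

### 2.1. Classical tools

**Lemma 2.1** ([7, 8]; see [9, Lemmas 2.4 and 2.6]). *Let $f$ be transcendental and either entire or meromorphic with $\lambda(1/f)<\mu(f)$. Write $f=g/d$, where $d$ is the canonical product of the poles, and let $\nu(r)$ be the central index of $g$. Then $\sigma_2(f)=\limsup\log\log\nu(r)/\log r$. For $r$ outside a set of finite logarithmic measure, at every $z$ with $|z|=r$ and $|g(z)|=M(r,g)$,*
$$|f(z)|\ge1,\qquad \frac{f^{(j)}(z)}{f(z)}=\Big(\frac{\nu(r)}{z}\Big)^j(1+o(1))\quad(1\le j\le k).$$

Write $m_0(r,A)=\min_{|z|=r}|A(z)|$. The next lemma is a weak form of results of Barry [4]. We include a short proof.

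**Lemma 2.2.** *Let $A$ be entire with $\mu(A)<1/2$, and let $0<\gamma<\min\{\sigma(A),1/2\}$. Then $\{r:\log m_0(r,A)>r^\gamma\}$ has infinite logarithmic measure.*

*Proof.* Put $b(r)=\log M(r,A)$. Beurling's inequality [6] states that if $c<b(r)$ and $E=\{x\in(r,R):\log m_0(x,A)\le c\}$, then
$$b(R)-c\ge\tfrac12\exp\Big(\tfrac12\int_E\frac{dx}{x}\Big)(b(r)-c).$$
Choose $\kappa$ with $\max\{\mu(A),\gamma\}<\kappa<1/2$, and $K>1$ with $K^{1/2}\ge8K^\kappa$.

Suppose the lemma is false. If $r$ is large and $b(r)\ge2(Kr)^\gamma$, take $R=Kr$ and $c=(Kr)^\gamma$. Then $\int_Edx/x\ge\log K-1$, so $b(Kr)\ge K^\kappa b(r)\ge2(K^2r)^\gamma$. The argument can therefore be iterated. Since $\gamma<\sigma(A)$, a starting value $r$ exists. Hence $\mu(A)\ge\kappa$, a contradiction. ∎

Teichmüller's extremal ring theorem [1, Chapter III] has the following standard consequence.

**Lemma 2.3.** *Let a locally Lipschitz function on $\mathbb C$ vanish on a continuum containing $0$ and $z\ne0$, and equal $1$ on a path from $z'$ to $\infty$. If its Dirichlet integral is at most $I$, where $I\le I_0$, then $\log|z'/z|\ge2\pi/I-C(I_0)$.*

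We also use Koebe's estimates. If $\Phi$ is univalent in $|w-w_0|<R$ and omits $a$, then
$$R|\Phi'(w_0)|\le4|\Phi(w_0)-a|,\qquad R|\Phi''(w_0)/\Phi'(w_0)|\le4.\tag{2.1}$$
If $\Phi$ is univalent and zero-free in the right half-plane, then $|\Phi'(w)/\Phi(w)|\le2/\operatorname{Re}w$.

### 2.2. A model function

Let $t_j$, $j\in\mathbb Z\setminus\{0\}$, be complex numbers whose imaginary parts increase strictly with $j$ and tend to $\pm\infty$. Put
$$\ell_j=t_j+[0,\infty),\qquad \Pi_0=\mathbb C\setminus\bigcup_j\ell_j,\qquad \Pi_j=\mathbb C\setminus\ell_j.$$
Glue each sheet $\Pi_j$ crosswise to $\Pi_0$ along $\ell_j$. We call the result the *star surface* of $(t_j)$. It is simply connected. Its projection $t$ is a covering over $\mathbb C\setminus\{t_j\}$, with exactly one simple critical point over each $t_j$.

We now choose the branch points. Let $L_n\ge2$ be nondecreasing integers with $L_n\to\infty$ and $L_n=O(n^{1/3})$. Starting from $k_1=1$ and $a_1=0$, define
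$$k_{n+1}=L_np_n,\qquad b_n=a_n+g_n,\qquad a_{n+1}=b_n+L_n,$$
where step $n$ is of one of two kinds:

- *ordinary*: $p_n=k_n$ and $1\le g_n\le2L_nk_n$;
- *dense*: $p_n=2^{L_n^2}k_n$ and $g_n=1$.

Put $\xi_1=0$, and $\xi_j=b_n+j/p_n$ for $k_n<j\le k_{n+1}$. Thus $\xi_{k_n}=a_n$. Let $c_j=e^{\xi_j}$ and $c_{-j}=-c_j$ for $j\ge1$, and let $c_0=0$. Let $\mathcal S$ be the star surface of $(ic_j)$. Finally, set
$$u_n=\log k_n,\qquad v_1=1,\qquad v_{n+1}=v_n+2\log L_n+\frac{g_n}{2k_n}.$$
Both $u_n/n$ and $v_n/n$ tend to infinity, while the increments of $u_n$ and $v_n$ are $O(n^{2/3})$. Also $b_n=O(nL_nk_n)$. Hence
$$u_{n+1}\sim u_n,\qquad v_{n+1}\sim v_n,\qquad \log(b_n+7k_{n+1})\sim u_n.\tag{2.2}$$

Let $D$ be the left half-plane of $\Pi_0$, and let $\Delta_j$ be the disc $|t|\le|c_j|$ in the closure of $\Pi_j$, $j\ne0$. In the coordinate $\log(-t)$, $D$ is a strip of width $\pi$.

Follow a circle $|t|=e^\xi$ from the positive axis of $\Pi_0$ until it reaches $\partial D$. It makes one full turn in each sheet whose slit it meets. Hence $\zeta=\log t$ maps $\mathcal S\setminus(\overline D\cup\bigcup\Delta_j)$ conformally onto
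$$\Omega=\{\xi+i\eta:|\eta|<2\pi m(\xi)+\pi/2\},\qquad m(\xi)=\#\{j\ge1:\xi_j<\xi\}.$$
We identify these two domains.

On sheet $j$ put $h=\log\max\{|t|,|c_j|\}$. This function is continuous on $\mathcal S$, with value $-\infty$ at the origin of $\Pi_0$. Each set $\{h\le\xi\}$ is a continuum containing that origin. Define $J_n=p_n(h-b_n)$ and
$$U_n=\min\Big\{J_n,\ 1+\frac{|\zeta-b_n|}{2\pi}\Big\}\ \text{ on }\Omega,\qquad U_n=J_n\ \text{ elsewhere}.$$
Let $E_n=\{U_n\le2p_n\}$ and $E_n'=\{U_n\ge k_{n+1}\}$. Then
$$\{h\le b_n\}\subset E_n,\qquad \mathcal S\setminus E_n'\subset\{h<b_n+7k_{n+1}\},\qquad D\setminus E_n'\subset\{h<a_{n+1}\}.\tag{2.3}$$

**Lemma 2.4.** *There is a conformal map $z:\mathcal S\to\mathbb C$ that sends the origin of $\Pi_0$ to $0$ and the real axis of $\Pi_0$ onto $\mathbb R$. For large $n$,*
$$\log|z(P')|\ge\log|z(P)|+2\log L_n-C>\log|z(P)|\qquad(P\in E_n,\ P'\in E_n'),\tag{2.4}$$
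*where $C$ does not depend on $n$.*

*Proof.* Drop the index $n$ and write $k'=k_{n+1}$. Put $V=\log\min\{\max\{U,2p\},k'\}$.

If $J>2p$, then $m(\xi)\ge\min\{J-1,k'\}$. At a point of $\partial\Omega$ with $J>2p$ we therefore have
$$1+|\zeta-b|/2\pi\ge\min\{J,k'\}.\tag{2.5}$$
So the two definitions of $U$ give the same $V$ on $\partial\Omega$, and $V$ is locally Lipschitz.

We estimate the Dirichlet integral of $V$. Only the set $2p<U<k'$ contributes, and $V$ is constant on each $\Delta_j$.

The part where $U=1+|\zeta-b|/2\pi$ lies in $\operatorname{Re}\zeta>b$. In polar coordinates about $b$, it contributes at most $\pi\log(k'/2p)$.

At the remaining points of $\Omega$ we have $U=J$, $m(\xi)\le J$, $|\zeta-b|\ge2\pi(J-1)$ and $\xi-b=J/p$. Since $J/p^2\le L/p\le1$, this gives
$$2\pi(J-1)-1\le|\eta|\le2\pi J+\pi/2.$$
Together with the strip $D$, each vertical section of this part has length less than $21$. It contributes at most
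$$21\int(p/J)^2\,d\xi\le21p\int_{2p}^\infty J^{-2}\,dJ<11.$$

Put $l=\log(L/2)$. The function $(V-\log2p)/l$ is $0$ on $E$ and $1$ on $E'$, and its Dirichlet integral is at most $(\pi l+11)/l^2$. This tends to $0$ as $n\to\infty$. By (2.3), $\mathcal S$ is parabolic, hence conformally a plane. The symmetry $t\mapsto\bar t$, $j\mapsto-j$ gives the stated normalization.

Every point of $E$ can be joined to the origin within $E$. This is clear if $J\le2p$. Otherwise the point lies in $\Omega$, and we move left until $J=2p$; by (2.5) we do not meet $\partial\Omega$ earlier.

Every point of $E'$ can be joined to infinity within $E'$. In $\Omega$ we move right, in $\overline D$ we move radially, and in $\Delta_j$ we first move to the critical point.

Lemma 2.3 now gives (2.4), because $2\pi l^2/(\pi l+11)\ge2l-22/\pi$. ∎

We identify $\mathcal S$ with the $z$-plane and write $H_0(z)=t$. This is a transcendental entire function.

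**Lemma 2.5.** *Suppose that*
$$u_n=O(v_n),\qquad v_n=o(b_n).\tag{2.6}$$
*Then the following hold.*

*(i) $\mu(H_0)=\liminf u_n/v_n$ and $\sigma(H_0)=\limsup u_n/v_n$.*

*(ii) $\log^+|z|=o(h)$ as $h\to\infty$, and $c_{j+1}-c_j\ge c_{j+1}^{9/10}$ for large $j$.*

*(iii) There are numbers $X_n'\sim v_n$ such that, for large $n$, $\log|H_0(z)|\le a_{n+1}$ whenever $z\in D$ and $\log|z|\le X_n'$. The point of $D$ where $H_0=-e^{b_n}$ satisfies $\log|z|\le(1+o(1))v_n$.*

*Proof.* Let $x(\xi)$ and $y(\xi)$ be the values of $\log|z|$ at the points $t=e^\xi$ and $t=-e^\xi$ of $\Pi_0$. Both functions increase.

Koebe's estimate in $D$ gives $y'\le2$. The half-strip $\{\xi>a_n,\ |\eta|<2\pi k_n\}$ lies in $\Omega$, and $\sinh((\zeta-a_n)/4k_n)$ maps it onto the right half-plane. Hence
$$x(\xi)-2\log\sinh\frac{\xi-a_n}{4k_n}\quad\text{is nonincreasing for }\xi>a_n.\tag{2.7}$$

Put $X_n=x(a_n+7k_n)$ and $X_n'=x(b_n+p_n)$. The corresponding points lie in $E_{n-1}'$ and $E_n$ respectively. We claim that
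$$X_{n+1}-X_n'=2\log L_n+O(1).\tag{2.8}$$
The lower bound is (2.4). The upper bound follows from (2.7) with index $n+1$, since $b_n+p_n-a_{n+1}\ge p_n/2$ for large $n$.

In every step, $X_n'\ge x(a_n+k_n)\ge X_n-C$ by (2.7). In an ordinary step we have
$$X_n'-X_n=\frac{g_n}{2k_n}+O(1).\tag{2.9}$$
The upper bound follows from (2.7) and monotonicity. For the lower bound we may assume $g_n>20k_n$. The set $\{a_n+7k_n<h<b_n\}$ is then a flat cylinder of circumference $2\pi(2k_n+1)$. Apply Lemma 2.3 to the function that is linear in $h$ on this cylinder and constant on either side. We get
$$X_n'-X_n\ge\frac{g_n-7k_n}{2k_n+1}-C=\frac{g_n}{2k_n}-O(1).$$

In a dense step, (2.4) gives $X_n'\le y(a_{n+1})$ and $y(b_{n-1})\le X_n$. Since $y'\le2$,
$$-C\le X_n'-X_n\le2(L_{n-1}+1+L_n).\tag{2.10}$$
Such a step increases $u_n$ by at least $L_n^2\log2$, so the errors (2.10) sum to $o(u_n)$. The errors in (2.8) and (2.9) sum to $O(n)$. By (2.6),
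$$X_n\sim X_n'\sim v_n.$$

By (2.3) and (2.4), points with $\log|z|\le X_n'$ lie outside $E_n'$, and points with $h\le b_n$ satisfy $\log|z|\le X_{n+1}$. This proves (iii). It also gives the first part of (ii), because $v_{n+1}=o(b_{n-1})$. Furthermore,
$$\log M(e^{X_n},H_0)\ge7k_n,\qquad \log M(e^{X_n'},H_0)\le b_n+7k_{n+1}.$$
With (2.2) and the monotonicity of $M$, this proves (i).

Finally, if $k_n<j+1\le k_{n+1}$, then $c_{j+1}-c_j\ge c_{j+1}/(2p_n)$. Here $\log p_n\le u_{n+1}=o(b_n)$ and $b_n\le\log c_{j+1}$. This completes (ii). ∎

### 2.3. From the model function to the equation

**Lemma 2.6.** *Assume (2.6), and let $B\not\equiv0$ be a polynomial. For each of (1.1) and (1.2) there are a transcendental entire $A$ and a solution $f$ with $\mu(f)=\infty$ such that*
$$\mu(A)=\liminf\frac{u_n}{v_n},\qquad \sigma(A)=\limsup\frac{u_n}{v_n},\qquad \sigma_2(f)=\limsup\frac{\log b_n}{v_n}.$$
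*Moreover, for each large $r$ there is $n=n(r)$ with $v_n\sim\log r$ and*
$$\log\log M(r,f)\le a_{n+1}+O(1).\tag{2.11}$$

*Proof.* After rescaling $z$, we may assume that no critical point $z_j^0$ of $H_0$ is a zero of $B$. Let $\Lambda$ be large and put
$$\gamma_j=\Lambda c_j,\qquad \delta_j=|\gamma_j|^{9/10}.$$
Then $|\gamma_j|\ge\Lambda$ for $j\ne0$. By Lemma 2.5(ii), $|\gamma_i-\gamma_j|\ge100\max\{\delta_i,\delta_j\}$ for distinct nonzero $i,j$.

In Steps 1–5, constants are independent of $\Lambda$, $j$ and the parameter $\tau$ introduced below. The symbol $o(1)$ refers to $\Lambda\to\infty$ and is uniform in $j$ and $\tau$.

**Step 1. Moving the critical values.** Give the set
$$\mathcal P=\{\tau=(\tau_j)_{j\ne0}:|\tau_j|\le2|\gamma_j|^{1/2}\}$$
the product topology. Fix a smooth $\chi$ with $0\le\chi\le1$, compactly supported in the unit disc and equal to $1$ on the disc of radius $1/2$. Let $\mathcal N_j$ be the component of $\{|\Lambda H_0-i\gamma_j|<\delta_j\}$ containing $z_j^0$. Define
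$$G_\tau=\Lambda H_0+\tau_j\,\chi\Big(\frac{\Lambda H_0-i\gamma_j}{\delta_j}\Big)\ \text{ on }\mathcal N_j,\qquad G_\tau=\Lambda H_0\ \text{ elsewhere}.$$
This map is quasiregular. Its complex dilatation is $O(|\gamma_j|^{-2/5})$ on $\mathcal N_j$, vanishes elsewhere, and is holomorphic in $\tau_j$.

Let $\phi=\phi_\tau$ be the quasiconformal homeomorphism with this dilatation that fixes $0$ and $1$. Then $H=G_\tau\circ\phi^{-1}$ is entire. We take $A=H'$.

We use the following standard properties [1, 2].

- $\phi_\tau$, and hence $H$, depends continuously on $\tau$ for locally uniform convergence.
- For fixed $z$, the value $\phi_{w\tau}(z)$ is holomorphic in $w$.
- $\phi_\tau$ tends to the identity as $\Lambda\to\infty$, uniformly in $\tau$.
- $C^{-1}|z|^{1/2}\le|\phi(z)|\le C|z|^2$ for $|z|\ge1$.

Since the dilatation tends to $0$ at infinity, we also have the first of the relations
$$\log|\phi(z)|\sim\log|z|\quad(z\to\infty),\qquad \tfrac12\Lambda|H_0|\le|H\circ\phi|\le2\Lambda|H_0|.\tag{2.12}$$
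The second is immediate. So $A$ has the same order and lower order as $H_0$.

The critical points of $H$ are $z_j=\phi(z_j^0)$. For large $\Lambda$ they stay at a distance at least $c>0$ from the zeros of $B$. The critical values are
$$t_j=i\gamma_j+\tau_j.$$
Each cut has been moved only within its own $\delta_j$-neighbourhood, where it can be straightened. So the Riemann surface of $H$ is the star surface of $(t_j)$. From now on $\Pi_j$ denotes a sheet of this surface, and $t=H(z)$.

On sheet $j$ put $N=\Lambda+|t|+|\gamma_j|$. Lemma 2.5 and the bounds for $\phi$ give, for every $\varepsilon>0$,
$$1+|z|\le C_\varepsilon N^\varepsilon,\qquad \log M(r,H)\le\log\Lambda+C(1+r)^C.\tag{2.13}$$

**Step 2. The size of $q=dz/dt$.** Put $Y(t)=(\delta_i/|t-t_i|)^{1/2}$ if $|t-t_i|<\delta_i$ for some $i$, and $Y(t)=1$ otherwise. We claim that on every sheet
$$(1+|B(z)|)|q|\le CW(t),\qquad W(t)=(\Lambda+|t|)^{-4/5}Y(t).\tag{2.14}$$
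By (2.13), it suffices to show $|q|\le C(1+|z|)N^{-9/10}Y(t)$. We apply (2.1) in a suitable disc, whose image always omits one of the bounded points $z_1,z_{-1}$.

- If $j\ne0$ and $|t|\le|\gamma_j|/2$, use the disc of radius $|\gamma_j|/4$ about $t$ in $\Pi_j$. In all other cases $N\asymp\Lambda+|t|$.
- If $|t-t_i|\ge\delta_i$ for all $i$, then $t$ is at distance at least $cN^{9/10}$ from all critical values. The inverse of $H$ is univalent in a disc of that radius.
- If $|t-t_i|<\delta_i$, consider the component over $|t-t_i|<2\delta_i$ containing our point. It is a disc in the coordinate $t$ or in the coordinate $(t-t_i)^{1/2}$. In both cases $|q|\le C(1+|z|)Y(t)/\delta_i$, and $\delta_i\asymp N^{9/10}$.

This proves (2.14).

The integral of $Y$ over a horizontal unit segment starting at $t$ is $O((\Lambda+|t|)^{9/20})$. Hence
$$\int_0^\infty e^{-x}W(t\pm x)\,dx\le C(\Lambda+|t|)^{-7/20}.\tag{2.15}$$
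Let $\Gamma$ be the curve $\{\frac14\log(\Lambda+|y|)-1+iy:y\in\mathbb R\}$. Along $\Gamma$, or along any horizontal line, the integral of $Y$ over the part in $|t-t_i|<\delta_i$ is $O(\delta_i)$. So on each of these curves
$$\int(\Lambda+|t|)^{-1/4}W(t)\,|dt|\le C\Lambda^{-1/20}.\tag{2.16}$$

**Step 3. The critical points.** The map $w\mapsto t_j-w^2$ sends the strip $|\operatorname{Im}w|<\delta_j^{1/2}$ onto a parabolic region containing no other critical value. So there is a univalent function $Z_j$ on this strip with
$$H(Z_j(w))=t_j-w^2,\qquad Z_j(0)=z_j.$$
We choose it so that $w>0$ corresponds to $\Pi_0$ and $w<0$ to $\Pi_j$. Put
$$e_j=Z_j(1)-Z_j(0),\qquad I_j=B(z_j)e_j\ne0.$$
By (2.1), $|Z_j''/Z_j'|\le4\delta_j^{-1/2}$ on $\mathbb R$ and $|Z_j'(0)|\le C(1+|z_j|)\delta_j^{-1/2}$. With (2.13), this gives $|e_j|+|I_j|\le|\gamma_j|^{-1/3}$ for large $\Lambda$. Since $z_j$ stays away from the zeros of $B$, it also gives
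$$B(Z_j(w))Z_j'(w)=I_j\big(1+o(1)e^{C|w|}\big)\quad\text{uniformly for }w\in\mathbb R.\tag{2.17}$$

On the other hand,
$$1=|H(Z_j(1))-H(z_j)|\le|e_j|\,M(|z_j|+1,H').$$
By (2.13), for large $\Lambda$ we obtain
$$-|\gamma_j|^{1/4}\le\log|I_j|\le-\tfrac13\log|\gamma_j|.\tag{2.18}$$

Near $z_j^0$ the map $G_\tau$ is just $\Lambda H_0+\tau_j$. Hence $Z_j(1)=\phi_\tau(z_j^*)$, where $z_j^*$ is the fixed point of the original base sheet with $\Lambda H_0(z_j^*)=i\gamma_j-1$. So $I_j$ is continuous on $\mathcal P$, and $I_j(w\tau)$ is holomorphic in $w$.

As $\mathcal P$ is convex, there is a continuous branch of $\log I_j$ with $|\operatorname{Im}\log I_j(0)|\le\pi$. For $\tau\in\frac12\mathcal P$, apply the Borel–Carathéodory inequality to $\log I_j(w\tau)$ in $|w|<2$. By (2.18),
$$|\log I_j(\tau)|\le C|\gamma_j|^{1/4}\qquad(\tau\in\tfrac12\mathcal P).\tag{2.19}$$

**Step 4. Solutions on the sheets.** From now on $\tau$ belongs to the nonempty compact convex set
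$$\mathcal Q=\{\tau:|\tau_j|\le|\gamma_j|^{1/2},\ \operatorname{Re}\tau_j\ge\tfrac14\log|\gamma_j|\}.$$
Then $\Gamma$ passes to the left of every $t_j$, so it lies in $\Pi_0$.

Every sheet is invariant under translation to the left. For bounded holomorphic $\psi$ on a sheet, define
$$\mathcal I\psi(t)=-\int_0^\infty e^{-x}(Bq\psi)(t-x)\,dx,\qquad \mathcal K\psi(t)=\int_0^\infty(q\,\mathcal I\psi)(t-x)\,dx.$$
These functions are holomorphic and satisfy
$$\frac{d}{dt}\mathcal I\psi=-\mathcal I\psi-Bq\psi,\qquad \frac{d}{dt}\mathcal K\psi=q\,\mathcal I\psi.$$
By (2.14)–(2.16), both operators have norm $o(1)$ for the supremum norm. A prime will always denote $d/dz=A\,d/dt$.

*Equation (1.1).* On sheet $j\in\mathbb Z$ let $f_j=\sum_{n\ge0}\mathcal K^n1$. Then $f_j'=\mathcal If_j$ and $f_j''=-Af_j'-Bf_j$. So $f_j$ continues to an entire solution of (1.1). On its own sheet, $f_j=1+o(1)$ and $f_j'=o(1)$.

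For $j\ne0$, substitute $x=w^2$ and use (2.17):
$$f_0'(z_j)=\int_0^\infty e^{-w^2}(Bf_0)(Z_j(w))Z_j'(w)\,dw=\tfrac{\sqrt\pi}{2}I_j(1+o(1)),$$
$$f_j'(z_j)=-\int_{-\infty}^0e^{-w^2}(Bf_j)(Z_j(w))Z_j'(w)\,dw=-\tfrac{\sqrt\pi}{2}I_j(1+o(1)).$$

Let $t_*$ be the real point of $\Gamma$. On $\Pi_0$ put
$$R(t)=1-\int_{t_*}^te^{-s}q(s)f_0(s)^{-2}\,ds,\qquad f=f_0R.$$
By reduction of order, $f$ continues to an entire solution of (1.1), and
$$f_0f'-f_0'f=-e^{-H}.\tag{2.20}$$

To estimate $R$, integrate first along $\Gamma$ and then horizontally. On $\Gamma$ we have $|e^{-s}|\le C(\Lambda+|s|)^{-1/4}$. By (2.15) and (2.16), $R=1+o(1)$ on $\Gamma$ and to its right, and in particular at each $t_j$. Everywhere on $\Pi_0$,
$$|f|\le C(1+e^{-\operatorname{Re}t}).\tag{2.21}$$

The solutions $f$ and $f_j$ are proportional exactly when their logarithmic derivatives agree at $z_j$. By (2.20), this means
$$e^{-t_j}=\kappa_j,\tag{2.22}$$
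where
$$\kappa_j=\Big[Rf_0^2\Big(\frac{f_0'}{f_0}-\frac{f_j'}{f_j}\Big)\Big](z_j)=\sqrt\pi\,I_j(1+o(1)).$$
If (2.22) holds, the factor of proportionality is $1+o(1)$, so $|f|\le2$ on $\Pi_j$.

*Equation (1.2).* Here let $f_j=-\mathcal I1$ on sheet $j$. It continues to an entire solution of (1.2) and is $o(1)$ on its own sheet. Put $f=f_0+e^{-H}$, which satisfies (2.21). Now $f=f_j$ exactly when (2.22) holds with
$$\kappa_j=f_j(z_j)-f_0(z_j)=\sqrt\pi\,I_j(1+o(1)).$$
In that case again $|f|\le2$ on $\Pi_j$.

**Step 5. Solving all the conditions (2.22).** In both cases $\kappa_j$ is continuous on $\mathcal Q$. To see this, note that the real axis of a fixed sheet is the image under $\phi_\tau$ of a fixed curve. On it, the integrals and series above converge uniformly in $\tau$, by (2.14). So the initial values of $f_j$ and $f$ there depend continuously on $\tau$. Solutions of linear equations depend continuously on their initial values and coefficients, and the claim follows.

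Define $\log\kappa_j=\log I_j+\log(\kappa_j/I_j)$, with the principal value in the last term. Choose $\theta_j\in(-\pi,\pi]$ with $\theta_j\equiv\gamma_j\pmod{2\pi}$, and put
$$\mathcal T(\tau)_j=-\log\kappa_j(\tau)-i\theta_j.$$
By (2.18) and (2.19), for large $\Lambda$,
$$\operatorname{Re}\mathcal T(\tau)_j\ge\tfrac13\log|\gamma_j|-1\ge\tfrac14\log|\gamma_j|,\qquad |\mathcal T(\tau)_j|\le C|\gamma_j|^{1/4}\le|\gamma_j|^{1/2}.$$
So $\mathcal T$ is a continuous self-map of $\mathcal Q$. The Schauder–Tychonoff theorem gives a fixed point, and at this point (2.22) holds for every $j\ne0$. We now fix $\Lambda$ and this $\tau$.

**Step 6. The growth of $f$.** By Step 4, $f$ is bounded outside the left half-plane of $\Pi_0$. Since $\operatorname{Re}\tau_j\ge0$, we have $\operatorname{Re}G_\tau\ge\Lambda\operatorname{Re}H_0$. Therefore this half-plane lies in the image under $\phi$ of a component of $\{\operatorname{Re}H_0<0\}$, namely in $\phi(D)$. By (2.12) and (2.21),
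$$|f(\phi(z))|\le C\quad(z\notin D),\qquad |f(\phi(z))|\le Ce^{2\Lambda|H_0(z)|}\quad(z\in D).$$
Given a large $r$, let $n$ be the least index with $X_n'\ge\max_{|w|\le r}\log|\phi^{-1}(w)|$. Then $v_n\sim\log r$, and Lemma 2.5(iii) gives (2.11).

For the lower bound, take the point of $\Pi_0$ with $t=-\Lambda e^{b_n}$. There
$$|f|+|f'|\ge c\exp(e^{b_n}).$$
For (1.1) this follows from (2.20), and for (1.2) from $f=f_0+e^{-H}$. By Lemma 2.5(iii), (2.12) and Cauchy's estimate,
$$\log\log M(r_n,f)\ge b_n-O(1)\quad\text{for some }r_n\text{ with }\log r_n\le(1+o(1))v_n.$$
Since $a_{n+1}\le b_{n+1}$ and $v_{n+1}\sim v_n$, the two bounds give the formula for $\sigma_2(f)$. Since $b_n/v_n\to\infty$, the lower bound also gives $\mu(f)=\infty$. ∎

## 3. PROOF OF THEOREM 1.1

Divide (1.3) by $f$ and evaluate at the points given by Lemma 2.1. Let $\varepsilon>0$.

(i) Outside a set of $r$ of finite logarithmic measure, $|A_k(z)|\ge\exp(-r^{\sigma(A_s)+\varepsilon})$ on $|z|=r$; see [9, Lemma 2.5]. All coefficients, and $F/f$, have modulus at most $\exp(r^{\sigma(A_s)+\varepsilon})$. Comparing the term of order $k$ with the others gives
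$$\log\nu(r)\le r^{\sigma(A_s)+2\varepsilon}$$
outside a set of finite logarithmic measure. Since $\nu$ is nondecreasing, $\sigma_2(f)\le\sigma(A_s)$.

(ii) Comparing the term of order $s$ with the others gives
$$\log m_0(r,A_s)\le r^{\alpha+\varepsilon}+k\log\nu(r)+O(\log r)$$
outside a set of finite logarithmic measure. Take $\alpha+\varepsilon<\gamma<\min\{\sigma(A_s),1/2\}$. By Lemma 2.2, $\log\nu(r)\ge r^\gamma/(2k)$ for arbitrarily large $r$. So $\sigma_2(f)\ge\gamma$, and we let $\gamma$ increase to $\min\{\sigma(A_s),1/2\}$. ∎

## 4. PROOF OF THEOREM 1.2

Each of (ii) and (iii) implies (i) by Theorem 1.1. When $\sigma=0$, only part (i) of that theorem is needed.

Now assume (i). Take $L_n=2+\lfloor n^{1/3}\rfloor$ and use three types of step.

| Type | Kind | $u_{n+1}-u_n$ | $v_{n+1}-v_n$ |
|---|---|---|---|
| I | ordinary, $g_n=\min\{k_n,n^2e^{\beta v_n}\}$ | $\log L_n$ | $2\log L_n+O(1)$ |
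| II | dense | $L_n^2\log2+\log L_n$ | $2\log L_n+O(1)$ |
| III | ordinary, $g_n=2L_nk_n$ | $\log L_n$ | $2\log L_n+L_n$ |

We perform the steps in the pairs (I, I), (I, II) and (I, III). Call the increase of $u$ divided by the increase of $v$ the *slope* of a pair. The three slopes tend to $1/2$, $\infty$ and $0$ respectively, and the first is always at most $1/2$.

Put $\vartheta_n=u_n/v_n$. A pair replaces $\vartheta$ by a weighted mean of $\vartheta$ and the slope. By (2.2), $\vartheta_{n+1}/\vartheta_n\to1$.

For $m=1,2,\dots$, carry out the following cycle.

1. Apply (I, II) at least once, and until $\vartheta\ge\sigma$.
2. Apply (I, I) as long as $\vartheta>\max\{\mu,1/2\}+1/m$.
3. If $\mu<1/2$, apply (I, III) as long as $\vartheta>\mu+1/m$.

Each stage terminates, because repeating one pair forever would make $\vartheta$ tend to the limit of its slope.

Cycle $m$ ends with $\vartheta\le\mu+1/m$. Hence stage 1 ends with $\vartheta=\sigma+o(1)$. Stages 2 and 3 cannot raise $\vartheta$ above $\sigma+o(1)$. For large $m$ the pairs in stage 1 increase $\vartheta$, and the other pairs are applied only when $\vartheta>\mu$. Therefore
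$$\liminf\vartheta_n=\mu,\qquad \limsup\vartheta_n=\sigma.\tag{4.1}$$
Steps of type III occur only if $\mu<1/2$, and only when $\vartheta_n\le\min\{\sigma,1/2\}+o(1)$.

We check (2.6). By (4.1), $u_n=O(v_n)$. Also $v_n=O(n^{4/3})$. Every odd step has type I, so $b_n\ge(n-1)^2$ for large $n$. Hence $v_n=o(b_n)$.

It remains to compute the hyper-order. We have
$$\max_{i\le n}g_i\le b_n\le n\Big(\max_{i\le n}g_i+L_n\Big)$$
and $\log n=o(v_n)$. Since $v_n$ increases to infinity,
$$\limsup\frac{\log b_n}{v_n}=\limsup\frac{\log g_n}{v_n}.$$

- For type I, $\log g_n/v_n=\min\{\vartheta_n,\beta\}+o(1)$. Along these steps, which include all odd ones, the upper limit is $\min\{\sigma,\beta\}=\beta$.
- For type II, $\log g_n=0$.
- For type III, $\log g_n/v_n=\vartheta_n+o(1)\le\min\{\sigma,1/2\}+o(1)\le\beta+o(1)$, by (i).

So the upper limit is $\beta$. Lemma 2.6 and (4.1) give (ii) and (iii), with $\mu(f)=\infty$. ∎

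## 5. PROOF OF THEOREM 1.3

Take every step ordinary with $g_n=1$, and let
$$L_n=\max\Big\{2,\ \Big\lfloor\min\big\{n^{1/3},\ \inf_{r\ge e^n}\omega(r)\big\}\Big\rfloor\Big\}.$$
Then
$$v_n=2u_n+O(1),\qquad u_n=\sum_{i<n}\log L_i,\qquad b_n\ge\sum_{i<n}L_i.$$
Since $L_n\to\infty$, (2.6) holds. Lemma 2.6 gives $A$ with $\mu(A)=\sigma(A)=1/2$ and a solution $f$ of infinite order.

For the index $n=n(r)$ in (2.11) we have $n=o(v_n)=o(\log r)$. In particular $r\ge e^n$, so $L_n\le\omega(r)$ for large $r$. Therefore
$$\log\log M(r,f)\le n(L_n+1)+O(1)\le L_n\log r\le\omega(r)\log r$$
for all large $r$. ∎

## 6. PROOF OF COROLLARY 1.1

Let $E=w_1w_2$, and let $c\ne0$ be the Wronskian of $w_1,w_2$. The Bank–Laine identity [3] reads
$$4Q=\Big(\frac{E'}{E}\Big)^2-2\frac{E''}{E}-\frac{c^2}{E^2}.\tag{6.1}$$
It shows that $E$ is transcendental and that
$$T(r,E)\le N(r,1/E)+\tfrac12T(r,Q)+S(r,E).$$
As $Q$ has finite order, $\lambda_2(E)=\sigma_2(E)$.

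Theorem 1.1(i), applied to $w_1$ and $w_2$, gives $\sigma_2(E)\le\sigma(Q)$. Lemma 2.1 and (6.1) give $m_0(r,Q)\le C\nu(r)^2$ outside a set of finite logarithmic measure, where $\nu$ is the central index of $E$. If $\mu(Q)<1/2$, Lemma 2.2 yields $\sigma_2(E)\ge\min\{\sigma(Q),1/2\}$. So the conditions are necessary.

Conversely, take $A=H'$ and a solution $f$ of $f'+Af=1$ from Theorem 1.2 or Theorem 1.3. Put
$$w_1=e^{-H/2},\qquad w_2=fe^{H/2},\qquad Q=\frac{A'}{2}-\frac{A^2}{4}.$$
Then $w_1''+Qw_1=0$ and $(w_2/w_1)'=e^H=w_1^{-2}$. So $w_1$ and $w_2$ are linearly independent solutions of $w''+Qw=0$, and $w_1w_2=f$.

The lemma on the logarithmic derivative gives
$$T(r,A)-O(\log r)\le T(r,Q)\le2T(r,A)+O(\log r).$$
Hence $Q$ is transcendental and has the same order and lower order as $A$. Finally, $\lambda_2(f)=\sigma_2(f)$ by the first paragraph, and $N(r,1/f)\le\log M(r,f)+O(1)$. Both assertions follow, the second on applying Theorem 1.3 with $\omega/2$. ∎
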